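# A short proof of Voisei's sum theorems under weak compactness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem announced by Voisei: if $A,B$ are maximal monotone operators on a real Hausdorff locally convex space, $\operatorname{co}D(A)$ is relatively weakly compact, and $\operatorname{co}R(B)$ is relatively weak-star compact, then $A+B$ and $A^{-1}+B^{-1}$ are maximal monotone. The proof uses only compactness and the separation of convex sets. The method also gives Voisei's companion theorems, in which $\operatorname{co}D(A)$ or $\operatorname{co}R(A)$ is relatively compact in the same sense, an interiority condition holds, and either the space is barreled or $B$ is the subdifferential of a lower semicontinuous convex function with a point of continuity. In the barreled case we do not need his assumption that $\operatorname{cl}D(B)$ is convex.

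**Keywords** maximal monotone operator, sum theorem, weak compactness, affine inequalities

**Mathematics Subject Classification (2010)** 47H05, 46N10.

## 1 Preliminaries

The purpose of this note is to prove the sum theorem [9, Theorem 12], restated below as Theorem 4, by elementary means. We then obtain from the same argument the sum theorems of [9] that combine compactness with an interiority condition. Interiority alone does not suffice, even in Banach spaces, as Yang's counterexamples [10] show.

The results of [9] are stated there without proofs, as extensions of the argument of [8]. That argument, the closest one known to us, has three ingredients: the representability of the sum, which rests on the conjugation formula for partial infimal convolutions; Fenchel duality for the Fitzpatrick functions, which gives surjectivity; and the theorem that a representable operator of negative infimum type is maximal monotone.

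We keep Voisei's plan of solving $y\in(A+B)(x)$ first and deducing maximality afterwards, but use none of these three ingredients. We solve one system of affine inequalities on a compact set, and then perturb $y$ in the manner of Minty [5]. Averaging over graphs in order to apply a minimax lemma is the method of Simons [6].

Throughout, $X$ is a real Hausdorff locally convex space (LCS) with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. The word *compact* always refers to the weak topology of $X$, the weak-star topology of $X^*$, or their product. Interiors, neighborhoods and equicontinuity refer to the given topology of $X$. We write "co" for the convex hull and "cl" for the closure.

An operator $T:X\rightrightarrows X^*$ is identified with its graph, and $D(T)$, $R(T)$, $T^{-1}$ are its domain, range and inverse. We use the following terms.

- A pair $(x,x^*)$ is *monotonically related* (m.r.) to $T$ if $\langle x-a,x^*-a^*\rangle\ge0$ for all $(a,a^*)\in T$.
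- $T$ is *monotone* if all its elements are m.r. to it, and *maximal monotone* if, moreover, no other pair is. Sums of monotone operators are clearly monotone.
- The set of *averages* of $T$ is
$$\widehat T:=\operatorname{co}\{(a,a^*,\langle a,a^*\rangle)\mid (a,a^*)\in T\}\subset X\times X^*\times\mathbb R .$$

If $T$ is monotone, then
$$\alpha\ge\langle a,a^*\rangle\qquad\text{for every }(a,a^*,\alpha)\in\widehat T. \tag{1}$$
Indeed, if the average is formed from $(a_i,a_i^*)\in T$ with weights $\lambda_i$, then
$$\alpha-\langle a,a^*\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle a_i-a_j,a_i^*-a_j^*\rangle .$$

## 2 Sum linearization

In Sections 2 and 3, $A,B:X\rightrightarrows X^*$ are maximal monotone. For $y\in X^*$, consider the following system in the unknown $(x,p)\in X\times X^*$:
$$\langle x-a,\,y-p-a^*\rangle+\langle x-b,\,p-b^*\rangle\ge0\qquad\text{for all }(a,a^*)\in A,\ (b,b^*)\in B. \tag{2}$$
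This is the familiar inequality $\varphi_A(x,y-p)+\varphi_B(x,p)\le\langle x,y\rangle$ for the Fitzpatrick functions [4], written out.

**Lemma 1.** *If $(x,p)$ solves (2), then $y\in(A+B)(x)$.*

*Proof.* By maximal monotonicity, the infimum over $A$ of the first term in (2) is zero if $y-p\in A(x)$, and negative (possibly $-\infty$) otherwise. The same holds for the second term and the inclusion $p\in B(x)$. The two infima have a nonnegative sum, so both inclusions hold. ∎

The two occurrences of $\langle x,p\rangle$ in (2) cancel. Let $\mathcal F_y$ be the convex hull of the left-hand sides of (2), viewed as functions of $(x,p)$. Every $F\in\mathcal F_y$ has the form
$$F(x,p)=\langle x-a,y\rangle+\langle a-b,p\rangle+\big(\alpha-\langle x,a^*\rangle\big)+\big(\beta-\langle x,b^*\rangle\big) \tag{3}$$
with $(a,a^*,\alpha)\in\widehat A$ and $(b,b^*,\beta)\in\widehat B$. In particular, $F$ is affine and weak $\times$ weak-star continuous.

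## 3 Two auxiliary results

The first result is a special case of a theorem of Ky Fan [3]. We include its usual proof.

**Lemma 2.** *Let $\mathcal F$ be a convex set of continuous affine functions on a nonempty compact convex set $C$. If each $F\in\mathcal F$ is nonnegative somewhere on $C$, then all of them are nonnegative at a common point of $C$.*

*Proof.* By compactness it suffices to treat finitely many $F_1,\dots,F_n\in\mathcal F$. If the compact convex set $(F_1,\dots,F_n)(C)$ missed $[0,\infty)^n$, strict separation in $\mathbb R^n$ would give $\lambda_i\ge0$ with $\sum\lambda_i=1$ and $\sum\lambda_iF_i<0$ on $C$. This is impossible, since $\sum\lambda_iF_i\in\mathcal F$. ∎

Call $y\in X^*$ *admissible* for a set $C\subset X\times X^*$ if each $F\in\mathcal F_y$ is nonnegative somewhere on $C$.

**Proposition 3.** *Let $C\subset X\times X^*$ be compact and convex, and let $(e,y)$ be m.r. to $A+B$. Suppose that, for every $u\in X^*$, the point $y+tu$ is admissible for $C$ for all small $t>0$. Then $y\in(A+B)(e)$.*

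*Proof.* Let $S$ be the set of those $x$ for which some $(x,p)\in C$ solves (2). It is compact and convex, being the projection of such a set. By Lemma 1, it suffices to show that $e\in S$.

Fix $u\in X^*$. For small $t>0$, Lemma 2 gives $(x_t,p_t)\in C$ solving (2) with $y+tu$ in place of $y$. Then $y+tu\in(A+B)(x_t)$ by Lemma 1. Since $(e,y)$ is m.r. to $A+B$, we get $\langle x_t-e,u\rangle\ge0$.

Let $(x,p)\in C$ be a cluster point of $(x_t,p_t)$ as $t\downarrow0$. With $y+tu$ in place of $y$, the expression (3) is jointly continuous in $(x,p,t)$, so $(x,p)$ solves (2). Thus for every $u\in X^*$ there is $x\in S$ with $\langle x,u\rangle\ge\langle e,u\rangle$. By the separation theorem, $e\in S$. ∎

## 4 Sum theorems

**Theorem 4.** (Voisei [9, Theorem 12]) *Let $X$ be a LCS and let $A,B:X\rightrightarrows X^*$ be maximal monotone. If $\operatorname{co}D(A)$ is relatively weakly compact and $\operatorname{co}R(B)$ is relatively weak-star compact, then $A+B$ and $A^{-1}+B^{-1}$ are maximal monotone.*

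*Proof.* Let $C$ be the weak $\times$ weak-star closure of $\operatorname{co}D(A)\times\operatorname{co}R(B)$, a compact convex set. For any $y\in X^*$ and any $F$ as in (3), the point $(a,b^*)$ lies in $C$, and by (1)
$$F(a,b^*)=\big(\alpha-\langle a,a^*\rangle\big)+\big(\beta-\langle b,b^*\rangle\big)\ge0 .$$
So every $y$ is admissible for $C$, and $A+B$ is maximal monotone by Proposition 3.

For the second assertion, apply the first to the pair $(B^{-1},A^{-1})$ on the space $X^*$ with its weak-star topology, whose dual is $X$. ∎

This completes the proof of the main theorem. We now replace the compactness of the range of $B$ by the following condition at a point $x_0$:

**(Q)** $x_0\in\operatorname{int}D(B)$, and either $X$ is barreled or $B$ maps some neighborhood of $x_0$ onto an equicontinuous set.

Only the verification of admissibility changes. The function $g$ below is modeled on the one used by Borwein and Fitzpatrick [1] to prove local boundedness.

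**Theorem 5.** *Let $X$ be a LCS and let $A,B:X\rightrightarrows X^*$ be maximal monotone. If $\operatorname{co}D(A)$ is relatively weakly compact and (Q) holds at some $x_0\in D(A)$, then $A+B$ is maximal monotone.*

*Proof.* After translating the graphs, we may assume that $x_0=0$ and $0\in A(0)\cap B(0)$. Then the compact convex set $K:=\operatorname{cl}\operatorname{co}D(A)$ contains $0$, and all elements of $\widehat A$ and $\widehat B$ have a nonnegative third coordinate. The function
$$g(z):=\sup\{\langle z,b^*\rangle-\beta\mid (b,b^*,\beta)\in\widehat B,\ b\in K\},\qquad z\in X,$$
is convex and lower semicontinuous, and $g\ge g(0)=0$. Averaging the monotonicity inequalities between a fixed $(z,z^*)\in B$ and the points of $B$ gives
$$g(z)\le\max_{b\in K}\langle z-b,z^*\rangle .$$

Hence $g$ is finite near $0$, so $\{z\mid g(z)\le1,\ g(-z)\le1\}$ is a barrel. Under the second alternative of (Q), the same estimate shows that $g$ is bounded near $0$, because $K$ is weakly bounded and therefore bounded. As $g$ is convex and $g(0)=0$, in either case $g\le1$ near $0$. Choose a continuous seminorm $\rho$ such that
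$$\rho(z)\le1\ \Longrightarrow\ z\in D(B)\text{ and }g(z)\le1 .$$

For $m>0$, the convex set $L:=\{p\in X^*\mid \langle\cdot,p\rangle\le(m+1)\rho\}$ is compact by the Alaoglu–Bourbaki theorem. We claim that every $y$ with $\max_K\langle\cdot,y\rangle\le m$ is admissible for $K\times L$. The theorem follows from this claim: if $(e,y)$ is m.r. to $A+B$, take $m>\max_K\langle\cdot,y\rangle$ and apply Proposition 3.

To prove the claim, let $F$ be as in (3) and let $\lambda>\rho(a-b)$. Put $z:=(a-b)/\lambda$ and $s:=1/(1+\lambda)$, and pick $z^*\in B(z)$. Then $1-s=\lambda s$ and
$$x:=sa=sb+(1-s)z\in K .$$
The average $s(b,b^*,\beta)+(1-s)(z,z^*,\langle z,z^*\rangle)$ therefore occurs in the definition of $g$, which gives $s(\langle z,b^*\rangle-\beta)\le g(z)\le1$. Using (1), we obtain
$$\begin{aligned}
\beta-\langle x,b^*\rangle&=s\big(\beta-\langle b,b^*\rangle\big)+\lambda s\big(\beta-\langle z,b^*\rangle\big)\ge-\lambda,\\
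\alpha-\langle x,a^*\rangle&=s\big(\alpha-\langle a,a^*\rangle\big)+\lambda s\alpha\ge0,\\
\langle x-a,y\rangle&=-\lambda s\langle a,y\rangle\ge-\lambda m .
\end{aligned}$$
By the Hahn–Banach theorem, some $p\in L$ satisfies $\langle a-b,p\rangle=(m+1)\rho(a-b)$. Adding the four terms of (3) gives
$$\max_{K\times L}F\ge F(x,p)\ge(m+1)\big(\rho(a-b)-\lambda\big).$$
Letting $\lambda\downarrow\rho(a-b)$ proves the claim. ∎

When it is the range of $A$ that is compact, we localize by adding a normal cone, as in [8]. Here the normal cone to a triangle is enough.

For a nonempty compact convex $P\subset X$, let $N_P$ consist of the pairs $(x,n)\in P\times X^*$ with $\langle x,n\rangle=\max_P\langle\cdot,n\rangle$. This monotone operator has domain $P$ and is maximal. To see this, let $(x,x^*)$ be m.r. to $N_P$. If $x\notin P$, separation gives $(c,n)\in N_P$ with $\langle x-c,n\rangle>0$, and the pairs $(c,kn)\in N_P$ yield a contradiction as $k\to\infty$. So $x\in P$, and testing against $P\times\{0\}\subset N_P$ gives $x^*\in N_P(x)$.

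**Theorem 6.** *Let $X$ be a LCS and let $A,B:X\rightrightarrows X^*$ be maximal monotone, with $\operatorname{co}R(A)$ relatively weak-star compact. If (Q) holds at some $x_0\in X$, or if $\operatorname{co}R(B)$ is relatively weak-star compact, then $A+B$ is maximal monotone.*

*Proof.* Let $(e,y)$ be m.r. to $A+B$. In the second case put $x_0:=e$. Fix $v\in X$ and let $P:=\operatorname{co}\{x_0,e,e+v\}$.

The operator $N_P+B$ is maximal monotone by Theorem 5 or Theorem 4, and its domain lies in $P$. Hence $(N_P+B)+A$ is maximal monotone by Theorem 4. Since $e\in P$, the pair $(e,y)$ is m.r. to this operator and so belongs to it. Thus $y-q\in N_P(e)$ for some $q\in A(e)+B(e)$, and in particular $\langle v,y\rangle\le\langle v,q\rangle$.

By maximality, $A(e)$ and $B(e)$ are convex and weak-star closed. As $A(e)$ is compact, their sum is also convex and weak-star closed. Since $v$ was arbitrary, separation gives $y\in A(e)+B(e)$. ∎

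The last result uses three standard facts about a convex function $f:X\to\mathbb R\cup\{+\infty\}$ that is finite and continuous at some point [2, Chapter I, Propositions 2.5, 5.2, 5.7]:

- $f$ is continuous on $\operatorname{int}\operatorname{dom}f$;
- the subdifferential $\partial f$ has nonempty values there;
- $\partial(f\circ\Lambda)=\Lambda^*\circ\partial f\circ\Lambda$ for every continuous linear map $\Lambda:\mathbb R\to X$ whose range meets $\operatorname{int}\operatorname{dom}f$.

**Corollary 7.** *Let $X$ be a LCS, let $A:X\rightrightarrows X^*$ be maximal monotone, and let $f:X\to\mathbb R\cup\{+\infty\}$ be convex, lower semicontinuous, and finite and continuous at $x_0$. Then $A+\partial f$ is maximal monotone in each of the following cases:*

*(i) $\operatorname{co}D(A)$ is relatively weakly compact and $x_0\in D(A)$;*

*(ii) $\operatorname{co}R(A)$ is relatively weak-star compact.*

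*Proof.* By Theorems 5 and 6, it suffices to show that the monotone operator $\partial f$ satisfies (Q) at $x_0$ and is maximal.

Take an open, convex, symmetric neighborhood $V$ of $0$ with $|f-f(x_0)|\le1$ on $x_0+2V$. For $x\in x_0+V$, the set $\partial f(x)$ is nonempty, and its elements $p$ satisfy $\langle v,p\rangle\le f(x+v)-f(x)\le2$ for all $v\in V$. This gives (Q).

The maximality of $\partial f$ is known. We prove it by restriction to lines, as in [7, Theorem 9]. Let $(e,y)$ be m.r. to $\partial f$. Replacing $f$ by $f(e+\cdot)-\langle\cdot,y\rangle$, we may assume that $(e,y)=(0,0)$.

For $v\in\operatorname{int}\operatorname{dom}f$ put $h(t):=f(tv)$, and let $t\in\mathbb R$ minimize the coercive lower semicontinuous function $h(t)+t^2/2$. Then $-t\in\partial h(t)$, so $-t=\langle v,p\rangle$ for some $p\in\partial f(tv)$. Now $0\le\langle tv,p\rangle=-t^2$. Hence $t=0$ and $0\in\partial h(0)$, which gives $f(0)\le f(v)$.

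If $x\in\operatorname{dom}f$ and $0<s<1$, then $(1-s)x+sv\in\operatorname{int}\operatorname{dom}f$, so $f(0)\le(1-s)f(x)+sf(v)$. Letting $s\downarrow0$ shows that $0\in\partial f(0)$. ∎

**Remark 8.** Theorems 5 and 6 contain [9, Theorems 11 and 19], without the hypothesis that $\operatorname{cl}D(B)$ is convex. Theorem 6 also contains the assertion on compact ranges in [9, Theorem 13]. Corollary 7 gives [9, Theorems 14 and 15] and, when $f$ is the indicator function of a closed convex set, [9, Theorem 9]. The statements of [9] about representable operators are neither used nor reproved here.

## References

[1] J. M. Borwein and S. Fitzpatrick. Local boundedness of monotone operators under minimal hypotheses. *Bull. Austral. Math. Soc.*, 39:439–441, 1989.

[2] I. Ekeland and R. Temam. *Convex analysis and variational problems*. North-Holland, Amsterdam, 1976.

[3] K. Fan. Existence theorems and extreme solutions for inequalities concerning convex functions or linear transformations. *Math. Z.*, 68:205–216, 1957.

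[4] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20:59–65, 1988.

[5] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29:341–346, 1962.

[6] S. Simons. *Minimax and monotonicity*. Lecture Notes in Mathematics 1693. Springer-Verlag, Berlin, 1998.

[7] M. D. Voisei. The local equicontinuity of a maximal monotone operator. arXiv:1410.3328, 2014.

[8] M. D. Voisei. The sum theorem for maximal monotone operators in reflexive Banach spaces revisited. arXiv:1912.06247, 2019.

[9] M. D. Voisei. Sum theorems for maximal monotone operators under weak compactness conditions. Preprint, https://optimization-online.org/2020/02/7631/, 2020.

[10] W. Yang. Nonmaximal sums of maximally monotone operators under Rockafellar's constraint qualification. arXiv:2609.10487, 2026.
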